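# FINITE REVERSIBLE MARKOV CHAINS ARE HIERARCHICAL, UP TO POLYLOGARITHMIC FACTORS, AFTER CENSORING A SMALL SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalized cuts can greatly overestimate the rate at which a random walk leaves a set. We show that this discrepancy almost disappears, for all sets at once, when a small part of the state space is hidden from view. Every irreducible reversible Markov chain on $n$ states has a set $U$ of stationary probability at least $1-\varepsilon$ such that the chain observed only on $U$ is spectrally within a factor $O(\varepsilon^{-2}\log^3(n/\varepsilon))$ of a hierarchical chain. The exponent 3 cannot be lowered below 2. In the observed chain, the inverse exit time of every proper subset is within a factor $O(\varepsilon^{-2}\log^4(n/\varepsilon))$ of the smallest normalized cut inside it. For irreducible chains that are not reversible we prove a version for mean exit times, with exponent 5, by showing that one tree approximates all capacities in $U$. It follows that for any Markov chain on $n$ states with a given initial distribution, the probability of ever visiting a set is within a factor $O(\log^6 n)$ of the best union bound over one fixed laminar family. All implied constants are absolute.

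**Key words.** normalized cut, exit time, Schur complement, censored Markov chain, hierarchical Laplacian, capacity

**AMS subject classifications.** 60J10, 05C50, 15A42, 60J45, 62H30

## 1. Introduction

A cluster in a weighted graph can be defined by a small normalized cut [21], or by the long time that a random walk needs to leave it. Gavish and Nadler [4] proved that the normalized cut is approximately the inverse exit time, provided that every node of the cluster is weakly tied to the outside, relative to the internal spectral gap. They singled out this hypothesis as the main limitation of their result. They also asked how the two quantities relate to the second eigenvalue of the whole graph.

The hypothesis cannot simply be dropped. Half of a path with $n$ nodes has normalized cut of order $1/n$ and exit time of order $n^2$. The cut counts every crossing of the boundary, and almost all crossings are soon undone. This is the source of the square root in Cheeger's inequality.

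In this paper we show that, up to logarithmic factors, such recrossings are always confined to a small set. The walk *censored* to a set $U$ is obtained by erasing the times spent outside $U$. Our main result is that every connected undirected weighted graph has a set $U$, carrying 99% of its volume, on which the Dirichlet form of the censored walk satisfies

$$
\mathcal E^U(f)\approx\sum_{C\in\mathcal F}r_C\operatorname{Var}_C(f)\qquad\text{for all } f. \tag{1.1}
$$

Here $\mathcal F$ is a family of nested clusters, $r_C\ge0$, and $\approx$ hides a power of $\log n$ and nothing that depends on the weights. For the same censored walk,

$$
\frac1{\tau(A)}\approx\min_{S\subseteq A}Ncut(S)\qquad\text{for every nonempty } A\subsetneq U, \tag{1.2}
$$

where $\tau(A)$ is the characteristic exit time. On the path, one may picture $U$ as a fat Cantor set whose gaps absorb the recrossings at every scale.

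The right-hand side of (1.1) describes a walk that, at rate $r_C$, forgets its position inside $C$. This multilevel picture is familiar from the theory of nearly decomposable chains [17, 22], where it is derived from an assumed separation of time scales. Relation (1.1) says that a coarse version of it holds in every reversible chain. It can also be read as a Ramsey theorem. Every finite metric space has a large subset that is nearly ultrametric [1, 16], and (1.1) is a counterpart for Dirichlet forms.

The closest earlier result is due to Schild [20], who removed the square root from Cheeger's inequality by censoring the nodes between the two sides of a cut. There the censored set is chosen for one cut, and it may be most of the graph. We find one small set that serves all cuts and all functions simultaneously.

The result has several consequences. In the censored graph, the spectral lower bound for the multiway normalized cut is tight up to a polylogarithmic factor, for every number of clusters. A version of (1.2) holds without reversibility. Finally, by using several sets $U$ we obtain statements with no censoring at all. In particular, all $2^n$ hitting probabilities of an arbitrary Markov chain, from a given initial distribution, are determined up to a polylogarithmic factor by fewer than $2n$ of them.

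Section 2 fixes notation, and section 3 states the results. Section 4 discusses their scope and earlier work, and section 5 derives lower bounds from an example. The proofs are in section 6, apart from two auxiliary lemmas in the appendix.

## 2. Preliminaries

Let $P$ be an irreducible Markov matrix on a set $V$ of $n\ge2$ nodes, with stationary distribution $\pi$, and let $(X_k)$ be the stationary walk. Put $W_{xy}=\pi(x)P_{xy}$. Both the row sums and the column sums of $W$ equal $\pi$. The chain is reversible when $W$ is symmetric, which is the case of an undirected weighted graph. The letters $K$ and $c$ denote positive absolute constants.

### 2.1. Normalized cuts and exit times

For a nonempty $A\subsetneq V$, define

$$
Cut(S,T)=\sum_{x\in S,\,y\in T}W_{xy},\qquad Ncut(A)=\frac{Cut(A,V\setminus A)}{\pi(A)},\qquad \varphi(A)=\min_{\emptyset\ne S\subseteq A}Ncut(S).
$$

The multiway normalized cut $MNcut$ of a partition is the sum of $Ncut$ over its parts.

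In the reversible case, the Dirichlet form and the *characteristic exit time* are given by

$$
\mathcal E(f)=\frac12\sum_{x,y}W_{xy}(f(x)-f(y))^2,\qquad 
\frac1{\tau(A)}=\min_{f\ne0,\ f=0\text{ off }A}\frac{\mathcal E(f)}{\sum_x\pi(x)f(x)^2}. \tag{2.1}
$$

This is the quantity $\tau_{A\to V\setminus A}$ of [4].

For general chains we use the *mean exit time* $\bar\tau(A)$. It is the maximum, over nonempty $S\subseteq A$, of the expected time to leave $S$ when starting from $\pi$ conditioned on $S$. For reversible chains, $\tau$ and $\bar\tau$ are comparable [6].

### 2.2. Censoring and capacity

Let $U\subseteq V$ be nonempty and $Z=V\setminus U$. The successive visits of the walk to $U$ form an irreducible chain $P^U$, with weights

$$
W^U=W_{UU}+W_{UZ}\big(\operatorname{diag}(\pi|_Z)-W_{ZZ}\big)^{-1}W_{ZU}.
$$

It is also called the stochastic complement or the trace [9, 17], and its Laplacian is a Schur complement of the original one. We do not renormalize $W^U$, so its row and column sums are still $\pi(x)$. A superscript $U$ marks quantities computed from $W^U$. In the reversible case, the Dirichlet principle [12] gives

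$$
\mathcal E^U(f)=\min\{\mathcal E^Y(F):F|_U=f\}\qquad\text{whenever } U\subseteq Y. \tag{2.2}
$$

Let $S$ and $T$ be disjoint. A *passage* from $S$ to $T$ is a stretch of the walk that starts in $S$, ends in $T$, and avoids both in between. The *capacity* is the long-run frequency of these passages,

$$
\operatorname{cap}(S,T)=Cut^{S\cup T}(S,T),
$$

and it is zero if either set is empty. Censoring to a superset of $S\cup T$ does not change it. It is symmetric, because passages in the two directions alternate. It is monotone, because a passage between two sets contains a passage between any two disjoint larger sets. In the reversible case, (2.2) shows that it is the least energy of a function equal to 1 on $S$ and 0 on $T$.

### 2.3. Hierarchical forms and trees

Given a measure $\mu$, write

$$
\operatorname{Var}_C(f)=\min_{a\in\mathbb R}\sum_{x\in C}\mu(x)(f(x)-a)^2 .
$$

A family of sets is *laminar* if any two members are nested or disjoint.

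**Definition 2.1.** A *hierarchical form* on $(U,\mu)$ is a quadratic form $\sum_{C\in\mathcal F}r_C\operatorname{Var}_C(f)$, where $\mathcal F$ is a laminar family of subsets of $U$ and $r_C\ge0$.

This is the Dirichlet form of the continuous-time chain that, for each $C$ containing its position, jumps at rate $r_C$ to a $\mu$-random point of $C$. Such forms go back to Dyson [3]. They are diagonalized by Haar-like bases of the kind studied in [5].

If $\mathcal T$ is an edge-weighted tree whose vertex set contains $U$, then $Cut_{\mathcal T}(S,T)$ denotes the least weight of a set of edges separating $S$ from $T$.

## 3. Main results

Let $\mu$ be any probability measure on $V$, let $0<\varepsilon\le\frac12$, and put $\ell=\log_2(4n/\varepsilon)$.

**Theorem 3.1.** *If the chain is reversible, there are a set $U$ with $\mu(U)\ge1-\varepsilon$ and a hierarchical form $\mathcal H$ on $(U,\mu)$ such that*

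$$
\mathcal H(f)\le\mathcal E^U(f)\le K\varepsilon^{-2}\ell^3\,\mathcal H(f)\qquad\text{for all } f:U\to\mathbb R. \tag{3.1}
$$

**Theorem 3.2.** *For every irreducible chain there are a set $U$ with $\mu(U)\ge1-\varepsilon$ and a weighted tree $\mathcal T$ such that, for all disjoint nonempty $S,T\subseteq U$,*

$$
\operatorname{cap}(S,T)\le\min_{S\subseteq R\subseteq U\setminus T}Cut^U(R,U\setminus R)\le Cut_{\mathcal T}(S,T)\le D\operatorname{cap}(S,T), \tag{3.2}
$$

*where $D=K\varepsilon^{-2}\ell^5$. If the chain is reversible, one may take $D=K\varepsilon^{-2}\ell^4$ and the same $U$ as in Theorem 3.1.*

When $\mu=\pi$, censoring erases at most a fraction $\varepsilon$ of the time.

**Corollary 3.3.** *For $\mu=\pi$, the set $U$ of Theorem 3.2 can be chosen so that the following also hold.*

1. *For every nonempty $A\subsetneq U$,*
$$
\frac1{2\bar\tau^U(A)}\le\varphi^U(A)\le\frac{4D}{\bar\tau^U(A)} .
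$$
2. *If the chain is reversible, then for every nonempty $A\subsetneq U$,*
$$
\frac1{\tau^U(A)}\le\varphi^U(A)\le\frac{16D}{\tau^U(A)} .
$$
3. *Suppose that the chain is reversible, and let $0=\gamma_1\le\gamma_2\le\cdots$ be the eigenvalues of $I-P^U$. There are nested partitions $U=A_1\uplus\dots\uplus A_s$, one for each $s=2,\dots,|U|$, with*
$$
\sum_{i=1}^s\gamma_i\le\sum_{i=1}^s\frac1{\tau^U(A_i)}\le MNcut^U(A_1,\dots,A_s)\le K\varepsilon^{-2}\ell^3\sum_{i=1}^s\gamma_i. \tag{3.3}
$$

For $s=2$, (3.3) ties together, in the censored graph, the three quantities in the question of [4, section 4.6]. The next corollary involves no censoring.

**Corollary 3.4.**

1. *For every irreducible chain there are at most $\lceil2\log_2n\rceil$ sets $U_i$, with weighted trees $\mathcal T_i$, such that $Cut^*(S,T)=\sum_iCut_{\mathcal T_i}(S\cap U_i,T\cap U_i)$ satisfies*
$$
\operatorname{cap}(S,T)\le Cut^*(S,T)\le K(\log n)^6\operatorname{cap}(S,T)
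$$
*for all disjoint $S,T\subseteq V$. If the chain is reversible, the exponent can be 5, and for every nonempty $A\subsetneq V$,*
$$
\frac1{\tau(A)}\le\min_{\emptyset\ne S\subseteq A}\frac{Cut^*(S,V\setminus A)}{\pi(S)}\le\frac{K(\log n)^5}{\tau(A)} .
$$
2. *Consider any Markov chain on $n\ge2$ states, possibly reducible or killed, with a fixed initial distribution. Let $p(B)$ be the probability that it ever visits $B$. There is a laminar family $\mathcal F$ such that, for every set $B$,*
$$
p(B)\le\min\Big\{\sum_ip(C_i):C_i\in\mathcal F,\ B\subseteq\bigcup_iC_i\Big\}\le K(\log n)^6\,p(B).
$$

## 4. Discussion

### 4.1. Limitations

Our estimates give orders of magnitude. For a cluster that satisfies the hypothesis of [4], the estimate given there is far more precise. The minimum over subsets in (1.2) is unavoidable, since a set with a large normalized cut may contain a deep trap. Also, $\tau^U$ does not count time spent in traps outside $U$. Exit times of the original reversible walk are covered by Corollary 3.4.

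### 4.2. Sharpness

Section 5 shows that for $\varepsilon=\frac12$ the factor in (3.1) must be at least of order $\log^2n$, and the factor in Corollary 3.3(2) at least of order $\log n$. Without censoring, both must be at least of order $n$. We do not know the optimal exponents. Nor do we know whether a constant factor can be achieved on a set of $n^{0.99}$ nodes, as it can for metric spaces.

### 4.3. Comparison to Cheeger-type bounds

Higher-order Cheeger inequalities [10], now known with the optimal dependence on the number of sets [11], retain a square root. The improved inequality of [8] is linear in the gap, but it depends on higher eigenvalues. Unconditional linear bounds are known when a buffer is allowed between the two sides. They include Maz'ya's capacitary inequality [15], Schild's theorem [20], and the buffered partitions of Makarychev, Makarychev, Shan, and Vijayaraghavan [14]. Each of these treats one cut or one partition.

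Our basic step in the reversible case, Lemma A.1, is the thin-buffer sweep of [14, 20]. We apply it recursively and charge each cut to its smaller side, as in [7]. The new steps are the control of all levels in a single censored graph, the spectral comparison independent of the weights, and the treatment of nonreversible chains.

### 4.4. Comparison to other tree approximations

Räcke's trees [19] approximate all cuts of an undirected graph within a polylogarithmic factor. When they are used as preconditioners, the resulting spectral bounds are polynomial in general [13]. Theorem 3.2 is an analogue of Räcke's theorem for capacities.

The metric Ramsey theorem [1, 16] can be applied to effective resistance, but it then controls only pairs of nodes. This says little about the Laplacian. In a three-dimensional grid and in a bounded-degree expander, all pairwise resistances are of order one, yet the spectral gaps differ by a power of $n$.

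### 4.5. Analogy to Brownian motion

Building on work of Lyons, Peres [18] showed that the hitting probabilities of Brownian motion are comparable to those of a percolation on the tree of dyadic cubes. For general chains, Benjamini, Pemantle, and Peres [2] expressed hitting probabilities, within a factor 2, through a variational problem involving the whole Martin kernel. Corollary 3.4(2) shows that every finite chain has its own substitute for the dyadic cubes.

## 5. An example

Consider the path $\{1,\dots,n\}$ with equal weights and a loop at each end, so that $\mu=\pi$ is uniform.

**Proposition 5.1.** *Let $n\ge64$ and $|U|\ge n/2$.*

1. *If a hierarchical form on $(U,\mu)$ satisfies $\mathcal H\le\mathcal E^U\le D\mathcal H$, then $D\ge c\log^2n$.*
2. *Some nonempty $A\subsetneq U$ has $\varphi^U(A)\,\tau^U(A)\ge c\log n$.*

*Proof.* Both claims are invariant under rescaling the form and the measure, so we use unit conductances and counting measure. Let $m=|U|$, and let $g_1\ge g_2\ge\cdots$ be the distances between consecutive points of $U$. The censored graph is a path with conductances $1/g_i$. Below, $k$ ranges over the $M\ge c\log n$ powers of two in $[1,m/8]$. Since $\sum_ig_i\le n$,

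$$
\sum_kk\,g_k\le2n. \tag{5.1}
$$

For the first claim, add all singletons to $\mathcal F$ with infinite rate. For $\lambda\ge0$, let $\mathcal P_\lambda$ consist of the maximal $C\in\mathcal F$ with $\sum_{B\supseteq C}r_B>\lambda$. These partitions become finer as $\lambda$ grows, and

$$
\mathcal H(f)=\int_0^\infty\sum_{C\in\mathcal P_\lambda}\operatorname{Var}_C(f)\,d\lambda. \tag{5.2}
$$

In particular, $\mathcal H(\mathbf 1_C)\le\lambda|C|$ for $C\in\mathcal P_\lambda$.

Let $\lambda_k$ be the least $\lambda$ with $|\mathcal P_\lambda|\ge4k$. At least $k$ cells of that partition have size at most $m/(2k)$ and omit the last point of $U$. The gap $g$ following the last point of such a cell $C$ satisfies $1/g\le\mathcal E^U(\mathbf 1_C)\le D\lambda_km/(2k)$. Hence $\lambda_k\ge2k/(Dmg_k)$.

Now take $f(x)=x$, so that $\mathcal E^U(f)\le n$ and $\operatorname{Var}_C(f)\ge(|C|^3-|C|)/12$. By convexity, the integrand in (5.2) is at least $m^3/(256k^2)$ when $\lambda<\lambda_k$. These bounds form a geometric sequence, so the largest applicable one is comparable to the sum of the applicable ones. Therefore

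$$
n\ge\mathcal H(f)\ge c\sum_k\frac{\lambda_km^3}{k^2}\ge\frac{cm^2}D\sum_k\frac1{kg_k}\ge\frac{cm^2M^2}{2nD},
$$

where the last step uses (5.1) and the Cauchy–Schwarz inequality.

For the second claim, choose $k$ with $kg_k\le2n/M$. Exclude the two extreme points of $U$ and the endpoints of the $k-1$ largest gaps. Among the remaining points is a run $A$ of at least $3m/(4k)$ consecutive points of $U$. All gaps touching $A$ are at most $g_k$, so $\varphi^U(A)\ge1/(g_k|A|)$. All conductances are at most 1, so $1/\tau^U(A)\le10/|A|^2$. Thus $\varphi^U(A)\tau^U(A)\ge|A|/(10g_k)\ge cM$. ∎

When $U=V$, the same estimates with $k=g_k=1$ give lower bounds of order $n$.

## 6. Proof of the main results

We first build a hierarchy by repeatedly splitting cells and censoring a thin buffer between the two parts. This makes the cells well connected, and it makes their boundaries small on average. We then discard the cells whose boundaries are too large. Both theorems are read off from the resulting hierarchy.

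Throughout, $N=4n/\varepsilon=2^\ell$ and $\delta=\varepsilon/(4\ell)$. Note that $\ell\ge4$.

We will use the following consequence of Lemma A.2. Let $h(x)$ be the probability that the walk started at $x$ reaches $S$ before $T$. Then

$$
\operatorname{cap}(\{h\ge b\},\{h\le a\})\le\frac{\operatorname{cap}(S,T)}{b-a}\qquad(0\le a<b\le1). \tag{6.1}
$$

### 6.1. Splitting with buffers

A *state* is a set $Y\subseteq\{x:\mu(x)\ge1/N\}$ together with a partition $\mathcal P$ of $Y$. Its *flux* is

$$
\Phi=\sum_{C\in\mathcal P}Cut^Y(C,Y\setminus C)=\sum_{C\in\mathcal P}\operatorname{cap}(C,Y\setminus C).
$$

A *split* selects one or more cells and writes each as $C=S_C\uplus Z_C\uplus T_C$, with

$$
0<\mu(S_C)\le\mu(T_C),\qquad\mu(Z_C)\le\delta\mu(S_C).
$$

It removes the buffers $Z_C$ from $Y$ and replaces $C$ by $S_C$ and $T_C$. Its *size* is $\sum_C\mu(S_C)$.

A *crossing* is a stretch of the $Y$-censored walk that goes from $S_C$ to $T_C$, or from $T_C$ to $S_C$, with all intermediate states in $Z_C$. A step of the new censored walk between two different new cells either contains a step between different old cells or is a crossing. Hence **a split increases the flux by at most the frequency of crossings.**

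We aim for one of the following two properties, at a given rate $\lambda>0$:

$$
\lambda\sum_{C\in\mathcal P}\operatorname{Var}_C(f)\le\mathcal E^Y(f)\quad\text{for all } f, \tag{6.2}
$$

$$
\lambda\sum_{C\in\mathcal P}\min\{\mu(S\cap C),\mu(T\cap C)\}\le2\operatorname{cap}(S,T)\quad\text{for all disjoint } S,T\subseteq V. \tag{6.3}
$$

For reversible chains, (6.2) implies (6.3). Indeed, by monotonicity we may assume $S,T\subseteq Y$. Take $f$ of least energy with $f=1$ on $S$ and $f=0$ on $T$. Then each $\operatorname{Var}_C(f)$ is at least half of the corresponding minimum.

**Lemma 6.1.** *In each of the following cases, some split increases the flux by at most $Q\lambda$ times its size.*

1. *The chain is reversible, (6.2) fails, and $Q=192/\delta$.*
2. *Property (6.3) fails, and $Q=10\ell/\delta$.*

*Proof.* 1. Let $\mathcal E_C$ be the part of $\mathcal E^Y$ coming from edges inside $C$. Some cell $C$ and some $f$ satisfy $\mathcal E_C(f)<\lambda\operatorname{Var}_C(f)$. Subtract a $\mu$-median of $f$ on $C$, and take the positive or the negative part. This gives $g\ge0$ that vanishes on at least half the mass of $C$ and satisfies $\mathcal E_C(g)<\lambda\sum_C\mu g^2$.

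Apply Lemma A.1 with $\eta=\delta/6$. It gives a split of $C$, and a function $\psi$ equal to 1 on $S_C$ and 0 on $T_C$, with $\mathcal E_C(\psi)\le96\lambda\mu(S_C)/\delta$.

The frequency of crossings from $S_C$ to $T_C$ is the sum of $\pi(x_0)\prod_iP^Y_{x_ix_{i+1}}$ over the corresponding paths. Turn every edge leaving $C$ into a loop at its endpoint in $C$. This can only increase the sum, which now becomes the capacity between $S_C$ and $T_C$ in the network with form $\mathcal E_C$. By the Dirichlet principle, applied to each connected component, this capacity is at most $\mathcal E_C(\psi)$. The same bound holds in the opposite direction.

2\. Let $S,T$ violate (6.3). Write $m_C$ for the minima and $m=\sum_Cm_C$, so that $2\operatorname{cap}(S,T)<\lambda m$. Let $h$ be as in (6.1), and put $q=\lceil4\ell/\delta\rceil$. For $r=1,\dots,q$, define

$$
L_r=\{h\le(r-1)/q\},\qquad M_r=\{h\ge r/q\},\qquad Z_r=V\setminus(L_r\cup M_r).
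$$

For a cell with $m_C>0$, call $r$ *good* if $\mu(Z_r\cap C)\le\delta\min\{\mu(L_r\cap C),\mu(M_r\cap C)\}$.

Whenever $\mu(Z_r\cap C)>\delta\mu(L_r\cap C)$, adding $Z_r$ multiplies the mass of $L_r\cap C$ by more than $1+\delta\ge2^\delta$. The sets $L_1\subseteq L_1\cup Z_1\subseteq L_2\subseteq\cdots$ have masses in $C$ between $2^{-\ell}$ and 1, so this happens at most $\ell/\delta$ times. The same holds for $M_r$. Thus at least half of the indices are good for $C$.

By averaging, a single $r$ is good for a collection of cells with $\sum m_C\ge m/2$. Split each of them along $L_r,Z_r,M_r$. Since $T\subseteq L_r$ and $S\subseteq M_r$, the size of this split is at least $m/2$. Every crossing contains a passage between $L_r$ and $M_r$, and distinct crossings share no step. By (6.1), their frequency is at most $2q\operatorname{cap}(S,T)<q\lambda m$. Since $2q\le10\ell/\delta$, the claim follows. ∎

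### 6.2. Construction of the hierarchy

Use case 1 of Lemma 6.1 if the chain is reversible, and case 2 otherwise. Start with the single cell $\{x:\mu(x)\ge1/N\}$, which omits mass at most $\varepsilon/4$. By irreducibility, the relevant property, (6.2) or (6.3), holds for all small $\lambda$.

For increasing integers $j$, stage $j$ applies the lemma with $\lambda=2^j$ until the property holds. Each split increases the number of cells, so there are fewer than $n$ splits in all. For large $j$, the property forces all cells to be singletons.

Let $m_j$ be the total size of the splits in stage $j$, and $\Phi_j$ the flux at its end. Whenever a node falls in a set $S_C$, the mass of its cell is at least halved. This happens at most $\ell$ times, so $\sum_jm_j\le\ell$. The buffers therefore have total mass at most $\delta\ell=\varepsilon/4$. Moreover, $\Phi_j\le Q\sum_{i\le j}2^im_i$, which gives

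$$
\sum_{j\in\mathbb Z}2^{-j}\Phi_j\le2Q\ell. \tag{6.4}
$$

From now on, $Y$ is the final set. Let $\mathcal Q_j$ be the partition at the end of stage $j$, restricted to $Y$, and let $C_j(x)$ be its cell containing $x$. Put $e_j(x)=Cut^Y(\{x\},Y\setminus C_j(x))$. By monotonicity of capacity, $\sum_xe_j(x)\le\Phi_j$. For $C\in\mathcal Q_j$, define

$$
\sigma_j(C)=\sum_{x\in C}\sum_{i\le j}2^{-(i+j)/2}e_i(x).
$$

Since $\sum_{k\ge0}2^{-k/2}<4$, (6.4) gives $\sum_j\sum_{C\in\mathcal Q_j}\sigma_j(C)\le8Q\ell$. Set

$$
\beta=\frac{32Q\ell}\varepsilon\le
\begin{cases}K\varepsilon^{-2}\ell^2&\text{in the reversible case,}\\ K\varepsilon^{-2}\ell^3&\text{in general.}\end{cases} \tag{6.5}
$$

Begin with $U=Y$. As long as some $j$ and $C\in\mathcal Q_j$ satisfy $0<\beta\mu(C\cap U)<\sigma_j(C)$, remove $C$ from $U$. Each pair $(j,C)$ is used at most once, so the mass removed is at most $8Q\ell/\beta=\varepsilon/4$. We end with $\mu(U)\ge1-\varepsilon$ and

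$$
\sigma_j(C)\le\beta\mu(C\cap U)\qquad\text{for every } C\in\mathcal Q_j\text{ that meets } U. \tag{6.6}
$$

Let $\mathcal P_j$ be the restriction of $\mathcal Q_j$ to $U$. It still satisfies (6.3) with $\lambda=2^j$, because the cells have only shrunk. The term $i=j$ in (6.6), together with monotonicity of capacity, gives

$$
Cut^U(C,U\setminus C)\le\beta2^j\mu(C)\qquad(C\in\mathcal P_j). \tag{6.7}
$$

### 6.3. Proof of Theorem 3.1

Norms and inner products are those of $L^2(U,\mu)$. Let $E_j$ average over the cells of $\mathcal P_j$, and put $\Delta_j=E_j-E_{j-1}$. The $\Delta_j$ are mutually orthogonal projections, and only finitely many are nonzero. Consider the hierarchical form

$$
\mathcal H_0(f)=\sum_j2^j\sum_{C\in\mathcal P_j}\operatorname{Var}_C(f)=\sum_j2^j\|\Delta_jf\|^2 .
$$

The second expression follows from $\|f-E_if\|^2=\sum_{j>i}\|\Delta_jf\|^2$. We claim that

$$
\frac1{12\ell}\,\mathcal H_0\le\mathcal E^U\le8\beta\,\mathcal H_0. \tag{6.8}
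$$

By (6.5), this proves the theorem with $\mathcal H=\mathcal H_0/(12\ell)$.

*Upper bound.* For $x\in Y$, let $a_j(x)$ be the value of $\Delta_jf$ on $C_j(x)\cap U$, or zero if that set is empty. With $\bar f$ the mean of $f$, the function $F=\bar f+\sum_ja_j$ extends $f$ to $Y$.

If $i$ is the first level separating $x$ from $y$, then $F(x)-F(y)=\sum_{j\ge i}(a_j(x)-a_j(y))$. By Cauchy–Schwarz,

$$
(F(x)-F(y))^2\le8\sum_{j\ge i}2^{(j-i)/2}\big(a_j(x)^2+a_j(y)^2\big).
$$

The edges at $x$ that are first separated at level $i$ have total weight at most $e_i(x)$. Using (2.2) and then (6.6), we get

$$
\mathcal E^U(f)\le\mathcal E^Y(F)\le8\sum_j2^j\sum_{x\in Y}a_j(x)^2\sum_{i\le j}2^{-(i+j)/2}e_i(x)\le8\beta\sum_j2^j\|\Delta_jf\|^2 .
$$

*Lower bound.* Apply (6.2), at the end of stage $j$, to the extension of $f$ of least energy. Since $\operatorname{Var}_C$ decreases when $C$ shrinks,

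$$
2^j\|f-E_jf\|^2\le\mathcal E^U(f)\qquad\text{for all } j\text{ and } f. \tag{6.9}
$$

The number of levels depends on the weights, so we cannot simply add these inequalities. We show instead that distant levels are almost orthogonal.

Let $G$ be the inverse, on functions of mean zero, of the operator on $L^2(U,\mu)$ associated with $\mathcal E^U$. Let $b$ lie in the range of $\Delta_j$. Then $\langle b,f\rangle=\langle b,f-E_{j-1}f\rangle$, and (6.9) with $f=Gb$ gives

$$
\langle b,Gb\rangle\le2^{1-j}\|b\|^2. \tag{6.10}
$$

If $x$ and $y$ share a cell of $\mathcal P_{j-1}$, then every $f$ satisfies

$$
(f(x)-f(y))^2\le2N\|f-E_{j-1}f\|^2\le N2^{2-j}\mathcal E^U(f).
$$

So their effective resistance is at most $N2^{2-j}$. By the maximum principle, this also bounds the oscillation on $U$ of the potential of a unit current from $x$ to $y$.

The vector $\mu b$ sums to zero on each cell of $\mathcal P_{j-1}$. It is therefore a sum of such source–sink pairs, of total strength $\frac12\sum\mu|b|\le\frac12\|b\|$. Its potential is $Gb$, which has mean zero. Hence

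$$
\|Gb\|\le N2^{1-j}\|b\|. \tag{6.11}
$$

Now fix $f$, and put $b_j=2^j\Delta_jf$, $b=\sum_jb_j$, and $s_j=2^{-j/2}\|b_j\|$. Then $\langle b,f\rangle=\sum_js_j^2=\mathcal H_0(f)$. Applying (6.10) to both indices, and (6.11) to the larger one, gives

$$
|\langle b_i,Gb_j\rangle|\le2\min\{1,2^{\ell-|i-j|/2}\}\,s_is_j .
$$

Since $\sum_{k\in\mathbb Z}\min\{1,2^{\ell-|k|/2}\}\le4\ell+8\le6\ell$, we obtain $\langle b,Gb\rangle\le12\ell\,\mathcal H_0(f)$. Finally,

$$
\mathcal H_0(f)^2=\langle b,f\rangle^2\le\langle b,Gb\rangle\,\mathcal E^U(f)\le12\ell\,\mathcal H_0(f)\,\mathcal E^U(f).
$$

This proves (6.8). ∎

### 6.4. Proof of Theorem 3.2

The vertices of the tree are the pairs $(j,C)$ with $C\in\mathcal P_j$. Join $(j,C)$ to its parent $(j-1,C')$ by an edge of *level* $j$ and weight $w=2^j\mu(C)$. Use a finite range of levels, from a trivial partition to a partition into singletons, and identify the last level with $U$. Enlarging this range changes no minimum cut between subsets of $U$. The tree $\mathcal T$ is this tree with the weights $\beta w$.

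The first inequality in (3.2) is monotonicity of capacity.

For the second, take a set of edges separating $S$ from $T$, and let $R$ be the points of $U$ still connected to $S$ after their removal. If exactly one of $x,y\in U$ is in $R$, then exactly one is in $C$ for some removed edge $(j,C)$. Sum $W^U_{xy}$ over these ordered pairs, and recall that every cut has the same weight in both directions. By (6.7), $Cut^U(R,U\setminus R)$ is at most $\beta$ times the total $w$-weight removed.

For the third, write $\theta=\operatorname{cap}(S,T)$ and $k=\lceil\ell\rceil+4$. Choose $j_-$ with $\theta/2<2^{j_-}\le\theta$, and put $j_+=j_-+k$, so that $2^{j_+}>8N\theta$. Let $h$ be as in (6.1), and let $v(C)$ be a $\mu$-median of $h$ on $C$.

A cell of $\mathcal P_{j_+}$ that meets $S$ has $v(C)>\frac34$. Otherwise (6.3) and (6.1), applied to $\{h\ge1\}$ and $\{h\le\frac34\}$, would give $2^{j_+}/N\le8\theta$. Likewise, a cell of $\mathcal P_{j_+}$ that meets $T$ has $v(C)<\frac14$.

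Remove all edges of level $j_-$, whose total $w$-weight is at most $\theta$. Put $\eta=1/(8k)$. Give each edge with level in $(j_-,j_+]$ the length $(|v(C)-v(C')|-\eta)_+$, and give the other edges length zero. On any remaining path from $S$ to $T$, the median changes by more than $\frac12$ over at most $2k$ edges of these levels. So the path has length at least $\frac14$. By the max-flow min-cut theorem, the remaining paths can be cut with $w$-weight at most $4\sum w\cdot\text{length}$.

Say that an edge *spans* $a\in[0,1-\eta]$ if $[a,a+\eta]$ lies between the medians of its endpoints. For the levels under consideration, the length of an edge is the measure of the set of $a$ that it spans. Fix $a$ and a level $j$, and let $S_a=\{h\ge a+\eta\}$ and $T_a=\{h\le a\}$.

Suppose that a parent $C'$ has $v(C')\le a$. Then at least half of its mass is in $T_a$, while each child whose edge spans $a$ has at least half of its mass in $S_a$. These children have total mass at most

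$$
2\mu(S_a\cap C')=2\min\{\mu(S_a\cap C'),\mu(T_a\cap C')\}.
$$

The case $v(C')\ge a+\eta$ is symmetric. By (6.3) at level $j-1$ and (6.1), the level-$j$ edges spanning $a$ have $w$-weight at most $8\operatorname{cap}(S_a,T_a)\le8\theta/\eta$.

Integrating over $a$ and summing over the $k$ levels gives $\sum w\cdot\text{length}\le64k^2\theta$. Hence $Cut_{\mathcal T}(S,T)\le\beta(1+256k^2)\theta$, and (6.5) gives the stated values of $D$. ∎

### 6.5. Proof of Corollary 3.3

Put

$$
\kappa=\min_{\emptyset\ne S\subseteq A}\frac{\operatorname{cap}(S,U\setminus A)}{\pi(S)} .
$$

Applying (3.2) with $T=U\setminus A$ gives $\varphi^U(A)\le D\kappa$.

1\. Fix a nonempty $S\subseteq A$. Started from $\pi$ conditioned on $S$, the censored walk leaves $S$ within $k$ steps with probability at most $k\,Ncut^U(S)$. Its expected exit time is therefore at least $1/(2Ncut^U(S))$, which gives the left inequality.

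Let $u(x)$ be the expected exit time from $S$ when starting at $x$. For $s\ge0$, apply Lemma A.2 to the censored chain with $g=(u-s)_+$ and $\rho=\mathbf 1_{\{u>s\}}$. By monotonicity of capacity,

$$
t\kappa\,\pi(u>s+t)\le\pi(u>s).
$$

With $t=2/\kappa$, the tail of $u$ halves at each increment of $t$. So the mean of $u$ on $S$ is at most $4/\kappa$, and $\bar\tau^U(A)\le4/\kappa\le4D/\varphi^U(A)$.

2\. Indicator functions in (2.1) give the left inequality. For the right one, we use the capacitary inequality

$$
\frac1{\tau^U(A)}\le\kappa\le\frac{16}{\tau^U(A)}, \tag{6.12}
$$

which holds for every $U$, including $U=V$. The first bound follows by inserting into (2.1) the function that attains $\operatorname{cap}(S,U\setminus A)$. The second follows from Lemma A.1, applied to a nonnegative minimizer in (2.1) with $\eta=1$ and $\lambda\downarrow1/\tau^U(A)$.

3\. Interpolate between consecutive partitions $\mathcal P_{j-1}$ and $\mathcal P_j$ by dividing one part in two at a time. The indicators of an intermediate partition into $s$ parts span a space between the ranges of $E_{j-1}$ and $E_j$. This space is spanned by eigenvectors for the $s$ smallest eigenvalues of $\sum_j2^j\Delta_j$. The sum of these eigenvalues is therefore $\sum_i\mathcal H_0(\mathbf 1_{A_i})/\pi(A_i)$. By (6.8) and the min-max principle, $MNcut^U\le96\beta\ell\sum_{i\le s}\gamma_i$.

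The first inequality in (3.3) is Ky Fan's principle, applied to the disjointly supported minimizers in (2.1). The second follows from part 2. ∎

### 6.6. Proof of Corollary 3.4

1\. We choose the $U_i$ so that every pair of nodes lies in one of them. Let $\mu$ be the law of a random member of a random pair not yet covered, and apply Theorem 3.2 with $\varepsilon=\frac14$. The resulting set covers at least half of the remaining pairs, so $\lceil2\log_2n\rceil$ rounds suffice.

A passage from $S$ to $T$ whose endpoints lie in $U_i$ is also a passage from $S\cap U_i$ to $T\cap U_i$. Hence

$$
\operatorname{cap}(S,T)\le\sum_i\operatorname{cap}(S\cap U_i,T\cap U_i)\le\lceil2\log_2n\rceil\operatorname{cap}(S,T).
$$

Now apply (3.2) to each term, and use (6.12) with $U=V$ for the exit times.

2\. Put the unreachable states into $\mathcal F$ as singletons and delete them. Add a positive killing probability at each step, small enough that the new hitting probabilities satisfy $p/2\le p'\le p$ for all sets. Add a state $o$ that receives the killed walk and restarts it from the initial distribution. The new chain is irreducible, and $\operatorname{cap}(\{o\},B)=\pi(o)p'(B)$.

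Let $X$ be the set of original states not yet treated. Apply Theorem 3.2 with $\varepsilon=\frac14$, giving mass $\frac12$ to $o$ and spreading mass $\frac12$ uniformly over $X$. Then $U$ contains $o$ and at least half of $X$.

For each edge $e$ of $\mathcal T$, let $C_e$ be the set of points of $U\cap X$ that $e$ separates from $o$. These sets form a laminar family. By (3.2), $\operatorname{cap}(\{o\},C_e)$ is at most the weight of $e$. A minimum cut between $o$ and $B\cap U\cap X$ therefore covers the latter set by sets $C_e$ with $\sum p'(C_e)\le Dp'(B)$.

Add the sets $C_e$ to $\mathcal F$, replace $X$ by $X\setminus U$, and repeat. Different rounds involve disjoint sets of states, so $\mathcal F$ stays laminar. After at most $\log_2n+1$ rounds, every $B$ has a cover with $\sum p(C)\le2D(\log_2n+1)\,p(B)$. The other inequality is the union bound. ∎

## Appendix

The first lemma is the buffered sweep of [14, 20], in the form that we need.

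**Lemma A.1.** *Let $\mathcal E$ be the Dirichlet form of any symmetric nonnegative weights on a finite set, and let $\mu$ be a positive measure on it. Suppose that $g\ge0$, that $\mathcal E(g)<\lambda\sum\mu g^2$, and that $0<\eta\le1$. For $t>0$, put*

$$
S_t=\{g\ge(1+\eta)t\},\qquad Z_t=\{t<g<(1+\eta)t\},\qquad\psi_t=\min\Big\{1,\frac{(g-t)_+}{\eta t}\Big\}.
$$

*Then some $t$ satisfies $\mu(Z_t)<6\eta\,\mu(S_t)$ and $\mathcal E(\psi_t)<16\lambda\,\mu(S_t)/\eta$.*

*Proof.* Integrate over $t>0$ against $2t\,dt$. The integral of $\mu(S_t)$ is $I=(1+\eta)^{-2}\sum\mu g^2$. The integral of $\mu(Z_t)$ is $((1+\eta)^2-1)I\le3\eta I$.

On an edge where $g$ takes the values $a<b$, Cauchy–Schwarz bounds the squared increment of $\psi_t$ by

$$
\frac{b-a}{\eta^2t^2}\int_a^b\mathbf 1\{t<s<(1+\eta)t\}\,ds .
$$

This has integral $2\eta^{-2}\ln(1+\eta)(b-a)^2\le2(b-a)^2/\eta$. So the integral of $\mathcal E(\psi_t)$ is at most $2\mathcal E(g)/\eta<8\lambda I/\eta$. Consequently, for some $t$,

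$$
\frac{\mu(Z_t)}{6\eta}+\frac{\eta\,\mathcal E(\psi_t)}{16\lambda}<\mu(S_t).\qquad∎
$$

The second lemma is a stationary form of Doob's upcrossing inequality, and it does not require reversibility. Both sides scale linearly with $W$, so it also applies to the weights $W^U$.

**Lemma A.2.** *Suppose that $g\ge0$, $\rho\ge0$, and $g-Pg\le\rho$. Then for every $t>0$,*

$$
t\operatorname{cap}(\{g\ge t\},\{g=0\})\le\sum_x\pi(x)\rho(x).
$$

*Proof.* Let $\chi_k=1$ if the walk has visited $\{g=0\}$ during $[0,k]$ and has not visited $\{g\ge t\}$ since the last such visit. Let $\chi_k=0$ otherwise. The sum $\sum_{k<m}\chi_k(g(X_{k+1})-g(X_k))$ is at least $t$ times the number of passages from $\{g=0\}$ to $\{g\ge t\}$ within $[0,m]$.

By stationarity, $(Pg-g)(X_k)$ has mean zero. So the $k$th term has expectation

$$
\mathbb E\big[\chi_k(Pg-g)(X_k)\big]=\mathbb E\big[(1-\chi_k)(g-Pg)(X_k)\big]\le\sum_x\pi(x)\rho(x).
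$$

Divide by $m$ and let $m\to\infty$. ∎

*Proof of (6.1).* Take $g=(h-a)_+$, $\rho=(h-Ph)_+$, and $t=b-a$. The function $\rho$ vanishes off $S$. At $x\in S$, it is the probability that the next visit to $S\cup T$ is in $T$. Hence $\sum_x\pi(x)\rho(x)=\operatorname{cap}(S,T)$. ∎
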